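\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\widetilde{\bs{\psi}}}
\newcommand{\wb}{\bar{\bs{w}}^{\circ}}

\begin{document}

{\centering
{\bfseries\Large A Short Proof of Exponential Error Decay\\ for Decentralized Clustering by Networked Agents\par}
\bigskip
\par}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the clustering scheme of Khawatmi, Sayed, and Zoubir for multi-task networks. Their main result is that its error probabilities of types I and II are exponentially small in the inverse step-size. We prove this result, under a subset of their working conditions and for their whole range of parameters, using the triangle inequality, one tail bound, and a union bound. Two further short arguments remove the working conditions and establish the result for the algorithm as it actually runs. For this we require gradient noise with an exponential moment and a threshold matched to the weight that an agent gives itself. Counterexamples show that the result fails if either requirement is dropped.
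\end{abstract}

\section{Introduction and Related Work}

\noindent In a multi-task network, different groups of agents observe data from different unknown models. Cooperation helps within a group and causes bias across groups, so each agent must discover which of its neighbors share its model.

Zhao and Sayed~\cite{ZS} addressed this problem with a threshold test that runs separately from the learning task. Khawatmi, Sayed, and Zoubir~\cite{KSZ} merged the two tasks and, following Tu and Sayed~\cite{TS}, smoothed the test outcomes over time. The main result of~\cite{KSZ} is that, after enough iterations, the probabilities of dropping a valid link and of keeping an invalid link satisfy
\begin{equation}\label{eq:goal}
P_{\rm I}\leq {\cal O}(e^{-c_1/\mu_{\max}}),\qquad P_{\rm II}\leq {\cal O}(e^{-c_2/\mu_{\max}}),
\end{equation}
where $\mu_{\max}$ is the largest step-size and $c_1,c_2>0$. Their derivation, which adapts that of~\cite{ZS}, is the only one we know. It uses moments of a random geometric series, an eigen-decomposition of the covariance of the test vector, a chi-square bound, and an approximate characteristic function. It also rests on five working conditions: the iterates are Gaussian; the fused estimate is unbiased; the iterates are independent across agents; the test outcomes are i.i.d.\ over time; and, across clusters, the squared norm of the test vector is itself Gaussian.

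It turns out that neither the law of the test variable nor that of the smoothed variable is needed. If the iterates stay near their models for a fixed number of steps, then the decisions are correct for a {\em deterministic} reason. This gives a half-page proof of~(\ref{eq:goal}) that treats both error types at once and uses only the first two working conditions (Theorem~\ref{th:1}).

Still, those two conditions are idealizations. Available error bounds for the Gaussian approximation are polynomial in the step-size~\cite{Wang}, and unbiased fusion is essentially what the clustering is meant to achieve. We therefore remove them as well (Theorem~\ref{th:2}). Unbiasedness follows from the observation that the most distant trusted neighbor from another cluster always fails the test. Gaussianity is replaced by a tail bound, which we prove in full by applying Hajek's drift argument~\cite{Hajek} to the logarithm of the error. That technique is not new. Drift arguments for stochastic approximation appear in~\cite{LWY}, moments of order up to the inverse step-size are used in~\cite{Durmus}, and concentration under uniformly light-tailed noise is established in~\cite{MG}. We stress that some added hypotheses are unavoidable: read as a claim about the actual algorithm under only the standing assumptions of~\cite{KSZ}, statement~(\ref{eq:goal}) is false.

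Sections~\ref{sec:model} and~\ref{sec:scheme} recall the model and the scheme. Section~\ref{sec:perf} contains the complete proof of the result of~\cite{KSZ}. Section~\ref{sec:exact} removes the working conditions, and Section~\ref{sec:ex} gives the counterexamples.\\

\noindent{\bf Notation}. Symbols follow~\cite{KSZ}. Random quantities are in boldface, a superscript $\circ$ marks a true value, and $\|\cdot\|$ is the Euclidean norm.

\section{Network and Data Model}\label{sec:model}

\subsection{Network Overview}
\noindent There are $N$ agents, divided into $C$ clusters. Agent $k$ has a model $w_k^\circ\in\mathbb{R}^M$ and a neighborhood ${\cal N}_k$ of size $n_k$, which contains $k$. Agents in one cluster have the same model, and models of different clusters are at distance at least $\delta>0$.

\subsection{Assumptions}
\noindent The model $w_k^\circ$ minimizes a risk $J_k$ that is $\tau$-strongly convex and has a $\zeta$-Lipschitz gradient, where $0<\tau\leq\zeta$. The gradient is observed with noise $\bs{s}_{k,i}$. With $\mathbb{F}_{i}$ denoting the history up to time $i$,
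\begin{equation}\label{eq:mds}
\E\,[\bs{s}_{k,i}\mid\mathbb{F}_{i-1}]=0.
\end{equation}
The standing assumptions of~\cite{KSZ} also include a Lipschitz Hessian, a fourth-moment bound on the noise, and a regular noise covariance with a positive-definite limit. Our two theorems do not use these.

\subsection{Data Model}
\noindent Starting from $\bs{\psi}_{k,-1}=\bs{w}_{k,-1}=0$, agent $k$ computes
\begin{equation}\label{eq:alg}
\bs{\psi}_{k,i}=\bs{\psi}_{k,i-1}-\mu_k\big(\nabla J_k(\bs{\psi}_{k,i-1})+\bs{s}_{k,i}\big),\qquad
\bs{w}_{k,i}=\sum_{\ell\in\bs{\mathcal N}_{k,i}}\bs{a}_{\ell k}(i)\,\bs{\psi}_{\ell,i}.
\end{equation}
Here $\bs{\mathcal N}_{k,i}\subseteq{\cal N}_k$ is the set of neighbors that $k$ trusts at time $i$. The weights are nonnegative and sum to one, with $\bs{a}_{kk}(i)>0$. We write
\begin{equation}
\tp_{k,i}\triangleq w_k^\circ-\bs{\psi}_{k,i},\qquad
\wb_{k,i}\triangleq\sum_{\ell\in\bs{\mathcal N}_{k,i}}\bs{a}_{\ell k}(i)\,w_\ell^\circ .
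\end{equation}

\section{Clustering Scheme}\label{sec:scheme}

\noindent The scheme has parameters $0<\alpha<\delta^2$ and $\nu,\gamma\in(0,1)$. For each neighbor $\ell\neq k$, agent $k$ starts from $\bs{f}_{\ell k}(-1)=0$ and computes a test, a trust level, and a decision:
\begin{align}
\bs{b}_{\ell k}(i)&=\mathbb{I}\big\{\|\bs{\psi}_{\ell,i}-\bs{w}_{k,i-1}\|^2\leq\alpha\big\},\\
\bs{f}_{\ell k}(i)&=\nu\bs{f}_{\ell k}(i-1)+(1-\nu)\,\bs{b}_{\ell k}(i),\label{eq:f}\\
\bs{e}_{\ell k}(i)&=\mathbb{I}\big\{\bs{f}_{\ell k}(i)\geq\gamma\big\},
\end{align}
where $\mathbb{I}$ is the indicator function. The set $\bs{\mathcal N}_{k,i}$ consists of $k$ and the neighbors with $\bs{e}_{\ell k}(i)=1$.

The correct value of both the test and the decision is $e^\circ_{\ell k}\triangleq\mathbb{I}\{w_\ell^\circ=w_k^\circ\}$. The probability of a wrong decision is $P_{\rm I}$ when $e^\circ_{\ell k}=1$ and $P_{\rm II}$ when $e^\circ_{\ell k}=0$. The corresponding probabilities of a wrong test are $1-P_d$ and $P_f$. All four are at most
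\begin{equation}
P_k(i)\triangleq\Pr\,(\text{some test or decision of agent $k$ at time $i$ is wrong}).
\end{equation}

\section{Performance Analysis}\label{sec:perf}

\noindent Fix an agent $k$ and let $d_\ell\triangleq\|w_\ell^\circ-w_k^\circ\|$, so that $d_\ell=0$ or $d_\ell\geq\delta$. The two working conditions that we take from~\cite{KSZ} state that, for all large $j$:
\begin{itemize}
\item[(G)] Each $\tp_{\ell,j}$ is zero-mean Gaussian with covariance at most $\lambda\mu_{\max}I$, for a constant $\lambda>0$.
\item[(U)] The fusion is unbiased: $\wb_{k,j}=w_k^\circ$.
\end{itemize}
Condition (G) is implied by Eq.~(85) of~\cite{KSZ}. Condition (U) is used there in Eqs.~(109) and~(113), where the mean $w_\ell^\circ-\wb_{k,j-1}$ of the test vector is replaced by $w_\ell^\circ-w_k^\circ$.

Choose an integer $L\geq1$ and a tolerance $\epsilon>0$, independent of the step-sizes, such that
\begin{equation}\label{eq:Leps}
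\nu^L<\min\{\gamma,1-\gamma\},\qquad 2\epsilon<\min\{\sqrt\alpha,\ \delta-\sqrt\alpha\}.
\end{equation}
We call a time $j$ {\em accurate} if $\|\tp_{\ell,j}\|\leq\epsilon$ for all $\ell\in{\cal N}_k$.

\subsection{Smoothing Process}
\noindent If the last $L$ tests all return the value $b$, then~(\ref{eq:f}) gives $|\bs{f}_{\ell k}(i)-b|=\nu^L|\bs{f}_{\ell k}(i-L)-b|\leq\nu^L$. By the choice of $L$,
\begin{equation}\label{eq:smooth}
\bs{b}_{\ell k}(i-L+1)=\cdots=\bs{b}_{\ell k}(i)=b\quad\Longrightarrow\quad\bs{e}_{\ell k}(i)=b.
\end{equation}

\subsection{The Test Variable}
\noindent Let $j-1$ and $j$ be accurate. Then $\bs{\psi}_{\ell,j}$ is within $\epsilon$ of $w_\ell^\circ$. Also, $\bs{w}_{k,j-1}$ is within $\epsilon$ of $\wb_{k,j-1}$, because their difference is a convex combination of vectors of norm at most $\epsilon$ (compare~\cite[Sec.~4.2]{KSZ}). The triangle inequality yields
\begin{equation}\label{eq:test}
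\Big|\,\|\bs{\psi}_{\ell,j}-\bs{w}_{k,j-1}\|-d_\ell\,\Big|\leq2\epsilon+\|\wb_{k,j-1}-w_k^\circ\|.
\end{equation}
Suppose the last term vanishes. Then the tested distance is at most $2\epsilon<\sqrt\alpha$ if $d_\ell=0$, and at least $\delta-2\epsilon>\sqrt\alpha$ otherwise. In both cases the test is correct. Together with~(\ref{eq:smooth}), this shows that on every sample path
\begin{equation}\label{eq:key}
\left.\begin{array}{l}
\text{the times $i-L,\ldots,i$ are accurate, and}\\[2pt]
\wb_{k,j}=w_k^\circ\ \text{ for } i-L\leq j<i
\end{array}\right\}
\ \Longrightarrow\ \bs{b}_{\ell k}(i)=\bs{e}_{\ell k}(i)=e^\circ_{\ell k}\ \text{ for all }\ell\in{\cal N}_k\setminus\{k\}.
\end{equation}

\subsection{Error Probabilities}
\noindent A zero-mean Gaussian vector $\bs{x}\in\mathbb{R}^M$ whose covariance has eigenvalues $v_1,\ldots,v_M\leq v$ satisfies $\E\,e^{\|\bs{x}\|^2/(4v)}=\prod_h(1-v_h/(2v))^{-1/2}\leq2^{M/2}$. Hence, by (G) and Markov's inequality,
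\begin{equation}\label{eq:gauss}
\Pr\,(\|\tp_{\ell,j}\|>\epsilon)\leq2^{M/2}e^{-\epsilon^2/(4\lambda\mu_{\max})}.
\end{equation}
By (U) and~(\ref{eq:key}), an error at time $i$ requires one of $(L+1)n_k$ such events. The union bound completes the proof of the main result of~\cite{KSZ}.

\begin{theorem}\label{th:1}
Let $0<\alpha<\delta^2$ and $\nu,\gamma\in(0,1)$, and assume {\rm(G)} and {\rm(U)}. Then, for all large $i$,
\begin{equation}
\max\{P_{\rm I},\,P_{\rm II},\,1-P_d,\,P_f\}\ \leq\ P_k(i)\ \leq\ (L+1)\,n_k\,2^{M/2}\,e^{-\epsilon^2/(4\lambda\mu_{\max})}.
\end{equation}
\end{theorem}

\section{Analysis Without Approximations}\label{sec:exact}

\noindent We now drop (G) and (U). In their place we impose one condition on the data and one on the design. For some constants $\sigma>0$ and $0<a\leq1$, and for all $\ell\in{\cal N}_k$ and $i\geq0$,
\begin{gather}
\E\left[\exp\left(\frac{\|\bs{s}_{\ell,i}\|}{\sigma(1+\|\tp_{\ell,i-1}\|)}\right)\,\middle|\,\mathbb{F}_{i-1}\right]\leq2,\label{eq:noise}\\
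\bs{a}_{kk}(i)\geq a,\qquad 0<\alpha<a^2\delta^2.\label{eq:design}
\end{gather}
Condition~(\ref{eq:noise}) allows the noise to grow with the error. For instance, in linear regression with a row regressor $\bs{u}$ of covariance $R_u$ and measurement noise $\bs{v}$, the gradient noise is $(R_u-\bs{u}^\intercal\bs{u})\tp-\bs{u}^\intercal\bs{v}$. It satisfies~(\ref{eq:noise}) when the data are i.i.d.\ over time and Gaussian or bounded. In~(\ref{eq:design}), the uniform combination rule has $a=1/n_k$, and every $\alpha<\delta^2$ is admissible if the self-weight is large enough.

We reduce $\epsilon$, if necessary, so that $2\epsilon<a\delta-\sqrt\alpha$ in addition to~(\ref{eq:Leps}).

\subsection{Error Dynamics}
\noindent We first replace~(\ref{eq:gauss}) by bounding a single moment, of order proportional to $1/\mu$. Fix a neighbor, omit its index, and set
\begin{equation}\label{eq:const}
r\triangleq\epsilon/2,\qquad K\triangleq2\zeta+\sigma(1+1/r),\qquad t\triangleq\tau/(4K^2),\qquad p\triangleq t/\mu .
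\end{equation}
Assume $\mu\leq t$, and note that $t\tau\leq tK\leq1$. Let $\E'$ denote expectation given $\mathbb{F}_{i-1}$. Write $\bs{x}=\tp_{i-1}$ and $\bs{h}=\nabla J(\bs{\psi}_{i-1})+\bs{s}_i$, so that $\tp_i=\bs{x}+\mu\bs{h}$. Since $\|\nabla J(\bs{\psi}_{i-1})\|\leq\zeta\|\bs{x}\|$,
\begin{equation}
\bs{y}\triangleq\frac{\|\bs{h}\|}{\max\{\|\bs{x}\|,r\}}\ \leq\ 2\zeta\cdot\frac12+\sigma(1+1/r)\cdot\frac{\|\bs{s}_i\|}{\sigma(1+\|\bs{x}\|)} .
\end{equation}
Thus $\bs{y}/K$ is at most a convex combination of $1/2$ and the exponent in~(\ref{eq:noise}). By convexity $\E'e^{\bs{y}/K}\leq2$, and in particular $\E'\bs{y}^2\leq2K^2$.

If $\|\bs{x}\|<r$, then $\|\tp_i\|\leq r(1+\mu\bs{y})\leq re^{\mu\bs{y}}$, and so $\E'\|\tp_i\|^p\leq r^p\,\E'e^{t\bs{y}}\leq2r^p$.

If $\|\bs{x}\|\geq r$, define $\bs{q}$ by $\|\tp_i\|=\|\bs{x}\|(1+\mu\bs{q})$. Then $|\bs{q}|\leq\bs{y}$ and $\|\tp_i\|^p\leq\|\bs{x}\|^pe^{t\bs{q}}$. Squaring the definition gives $\bs{q}\leq\bs{x}^\intercal\bs{h}/\|\bs{x}\|^2+\mu\bs{y}^2/2$. Strong convexity and~(\ref{eq:mds}) therefore give $\E'\bs{q}\leq-\tau+\mu K^2$. Since $tK\leq1$, the exponential series shows that $e^{t\bs{q}}\leq1+t\bs{q}+(tK)^2(e^{\bs{y}/K}-1)$, whence
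\begin{equation}
\E'e^{t\bs{q}}\leq1-t\tau+2t^2K^2=1-t\tau/2 .
\end{equation}

The two cases combine into the recursion
\begin{equation}
\E\|\tp_i\|^p\leq(1-t\tau/2)\,\E\|\tp_{i-1}\|^p+2r^p .
\end{equation}
Iterating from $\tp_{-1}=w^\circ$, we get $\E\|\tp_i\|^p\leq\big(e^{-i\mu\tau/2}\|w^\circ\|\big)^p+4r^p/(t\tau)$. We restore the index and apply Markov's inequality at level $\epsilon=2r$:
\begin{equation}\label{eq:tail}
\Pr\,(\|\tp_{\ell,i}\|>\epsilon)\leq\Big(1+\frac{4}{t\tau}\Big)2^{-t/\mu_\ell}
\qquad\text{for } i\geq T_\ell\triangleq\frac{2}{\mu_\ell\tau}\log\Big(1+\frac{\|w_\ell^\circ\|}{r}\Big).
\end{equation}

\subsection{One Monotonicity Property}
\noindent We next show that accuracy forces the fusion to become unbiased, whatever the earlier trust levels were. Let
\begin{equation}
\bs{D}_j\triangleq\max\{d_\ell:\ \ell\in\bs{\mathcal N}_{k,j}\}
\end{equation}
be the distance to the farthest trusted model. Agent $k$ keeps a weight of at least $a$, so $\|\wb_{k,j}-w_k^\circ\|\leq(1-a)\bs{D}_j$.

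Suppose that the times $i-CL,\ldots,i$ are accurate, and let $i-CL<j\leq i$. If $d_\ell>0$ and $d_\ell\geq\bs{D}_{j-1}$, then~(\ref{eq:test}) gives
\begin{equation}
\|\bs{\psi}_{\ell,j}-\bs{w}_{k,j-1}\|\geq d_\ell-(1-a)d_\ell-2\epsilon\geq a\delta-2\epsilon>\sqrt\alpha ,
\end{equation}
so neighbor $\ell$ fails the test at time $j$. This has two consequences within the window.
\begin{enumerate}
\item {\em $\bs{D}_j$ never increases.} A neighbor with $d_\ell>\bs{D}_{j-1}$ is untrusted at time $j-1$ and fails at time $j$. By~(\ref{eq:f}) it remains untrusted.
\item {\em $\bs{D}_j=\bs{D}_{j+L}>0$ is impossible.} Otherwise $\bs{D}$ is constant from $j$ to $j+L$, and the neighbor that attains $\bs{D}_{j+L}$ fails at the times $j+1,\ldots,j+L$. By~(\ref{eq:smooth}) it is untrusted at time $j+L$, a contradiction.
\end{enumerate}
If $\bs{D}_{i-L}$ were positive, then $\bs{D}_{i-CL}>\bs{D}_{i-(C-1)L}>\cdots>\bs{D}_{i-L}$ would be $C$ distinct positive values. But $d_\ell$ takes at most $C-1$ positive values. Hence $\bs{D}_j=0$ for $i-L\leq j\leq i$, and so
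\begin{equation}\label{eq:unbiased}
\text{the times $i-CL,\ldots,i$ are accurate}\quad\Longrightarrow\quad\wb_{k,j}=w_k^\circ\ \text{ for } i-L\leq j\leq i.
\end{equation}

\subsection{Error Probabilities}
\noindent By~(\ref{eq:unbiased}) and~(\ref{eq:key}), an error at time $i\geq CL$ requires an inaccurate time among $i-CL,\ldots,i$. Therefore
\begin{equation}\label{eq:union}
P_k(i)\leq\sum_{j=i-CL}^{i}\ \sum_{\ell\in{\cal N}_k}\Pr\,(\|\tp_{\ell,j}\|>\epsilon).
\end{equation}
Substituting~(\ref{eq:tail}) proves~(\ref{eq:goal}) with no approximation and no independence assumption.

\begin{theorem}\label{th:2}
In the model of Section~\ref{sec:model}, let $\nu,\gamma\in(0,1)$ and assume~{\rm(\ref{eq:noise})} and~{\rm(\ref{eq:design})}. Let $t>0$ be the constant in~{\rm(\ref{eq:const})}, which does not depend on the step-sizes. If $\mu_{\max}\leq t$, then for all $i\geq CL+\max_{\ell\in{\cal N}_k}T_\ell$,
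\begin{equation}
\max\{P_{\rm I},\,P_{\rm II},\,1-P_d,\,P_f\}\ \leq\ P_k(i)\ \leq\ (CL+1)\,n_k\Big(1+\frac{4}{t\tau}\Big)\,2^{-t/\mu_{\max}}.
\end{equation}
\end{theorem}

\section{Counterexamples}\label{sec:ex}

\noindent We show that neither~(\ref{eq:design}) nor~(\ref{eq:noise}) can be omitted. In both examples $M=1$, the agents share a step-size $\mu\leq1/2$, and the loss of agent $k$ is $\frac12(w-w_k^\circ-\bs{v}_k(i))^2$. Thus
\begin{equation}\label{eq:scalar}
\bs{\psi}_{k,i}=(1-\mu)\bs{\psi}_{k,i-1}+\mu\,(w_k^\circ+\bs{v}_k(i)).
\end{equation}
The variables $\bs{v}_k(i)$ are independent, symmetric, and identically distributed over time, with positive variance and finite fourth moment. All standing assumptions of~\cite{KSZ} then hold.

\subsection{The Threshold}
\noindent Let $0<a<1$ and $a^2\delta^2<\alpha<\delta^2$. Agent $1$ has model $0$, and all its other neighbors have model $\delta$. Its self-weight equals $a$ whenever it trusts all of them. Take $\bs{v}_k(i)=\pm\eta$, where $\eta>0$ and $a\delta+2\eta<\sqrt\alpha$. This noise satisfies~(\ref{eq:noise}).

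By~(\ref{eq:scalar}), $\bs{\psi}_{k,i}$ is within $\eta$ of $m_iw_k^\circ$, where $m_i\triangleq1-(1-\mu)^{i+1}\leq1$. Since $0\leq m_i-m_{i-1}\leq\mu$, every neighbor $\ell\neq1$ satisfies
\begin{equation}
|\bs{\psi}_{\ell,i}-\bs{w}_{1,i-1}|\leq\big(\mu+\bs{a}_{11}(i-1)\,m_{i-1}\big)\delta+2\eta,
\end{equation}
with the term containing $m_{-1}=0$ omitted at $i=0$. The right side is at most $L\mu\delta+2\eta$ for $i<L$. It is at most $(\mu+a)\delta+2\eta$ whenever all neighbors are trusted at time $i-1$. For small $\mu$, both bounds are below $\sqrt\alpha$. By~(\ref{eq:smooth}) and induction, every test is passed, so
\begin{equation}
P_{\rm II}=1\qquad\text{for all } i\geq L-1.
\end{equation}
The constant $a^2\delta^2$ in~(\ref{eq:design}) therefore cannot be increased. In particular, with two agents and uniform weights, a wrong link can persist forever for any $\alpha\in(\delta^2/4,\delta^2)$.

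\subsection{The Noise}
\noindent Assume~(\ref{eq:design}) for $k=1$, and let ${\cal N}_1=\{1,2\}$ and $w_1^\circ=w_2^\circ=0$. Take $\bs{v}_2(i)=\pm1$, so that $|\bs{\psi}_{2,i}|\leq1$, and let $\Pr\,(|\bs{v}_1(i)|>x)=x^{-5}$ for $x\geq1$. Put $B\triangleq(2+\sqrt\alpha)/a$. If $\bs{\psi}_{1,j-1}>B$, then $\bs{w}_{1,j-1}-\bs{\psi}_{2,j}>aB-2=\sqrt\alpha$, and agent $2$ fails the test at time $j$.

For $i\geq L$, consider the independent events
\begin{equation}
\bs{\psi}_{1,i-L-1}\geq0,\qquad\bs{v}_1(i-L)>2^LB/\mu,\qquad\bs{v}_1(j)\geq0\ \text{ for } i-L<j<i.
\end{equation}
Together they force $\bs{\psi}_{1,j}>B$ for $i-L\leq j<i$, and hence $\bs{e}_{21}(i)=0$ by~(\ref{eq:smooth}). By symmetry of the noise,
\begin{equation}
P_{\rm I}\geq2^{-L-1}\Big(\frac{\mu}{2^LB}\Big)^5\qquad\text{for all } i\geq L.
\end{equation}
A fourth-moment assumption alone therefore cannot give exponential decay.

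\section{Conclusion}
\noindent The exponential decay of the clustering errors rests on a deterministic fact: a fixed number of accurate iterations produces correct decisions. Under the working conditions of~\cite{KSZ}, this fact follows from the triangle inequality for every $\alpha<\delta^2$. For the actual algorithm it holds when $\alpha<a^2\delta^2$, and this constant is the best possible. We did not try to optimize the exponents or prefactors in the bounds.

\end{document}
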